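# On the Limits of Ignoring Arbitrary Stragglers with Conflict-Free Gradient Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—In ignore-straggler gradient coding, $n$ workers store subsets of $n$ dataset partitions, each worker sends the sum of its gradients, and the master adds messages that share no partition. With the known placements, the worst set of $w$ workers yields essentially only $w$ gradients, as if there were no replication. We study the best worst-case recovery of this decoder over all placements. For all $c\le n$, we construct one placement, with at most $c$ partitions per worker, that recovers the exact sum of all but a fraction $c^{-\kappa w/n}$ of the gradients from any $w$ workers, for every $w$. Here $\kappa>0$ is a small absolute constant, and decoding takes linear time. The exponent has the optimal order: for $p,\varepsilon\le 1/4$ and large $n$, losing at most a fraction $\varepsilon$ from any $pn$ workers requires load $(1/\varepsilon)^{\Theta(1/p)}$. Unequal loads are essential. With equal loads $c=o(n)$ and $s$ stragglers, the best recoverable fraction is asymptotically $\min\{1,\ln(n/s)\}$. If loads are arbitrarily large constants within a factor $R$ of each other, the best asymptotic loss is $R^{-p+o(1)}$ as $R\to\infty$ for fixed $p<1/2$, and is zero for $p>1/2$ and large enough $R$.**

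## I. Introduction

Distributed gradient descent splits a dataset into $n$ partitions with gradients $g_1,\dots,g_n$, and a master collects their sum from $n$ workers. Slow workers, called stragglers, delay every step. Gradient coding (GC) tolerates any $s$ stragglers, but each worker must then store $s+1$ partitions [1].

Su, Sukhnandan and Li proposed ignore-straggler gradient coding (IS-GC), in which $s$ need not be fixed in advance [2]. Every worker sends the plain sum of its gradients. The master selects available workers that share no partition, *i.e.*, an independent set of the conflict graph, and adds their messages. The result is an exact partial sum $\sum_{j\in I}g_j$. We call this *conflict-free decoding*.

They analyzed fractional, cyclic and hybrid repetition (FR, CR and HR), and obtained the same worst-case bound for all three. Indeed, with $c$ partitions per worker, the first $w$ workers of each scheme hold only $w+O(c)$ partitions. When $c=o(n)$, replication therefore gives no asymptotic gain in the worst case. It is natural to ask whether the decoder or the placement is responsible, and how much the best placement can recover.

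We show that the placement is responsible. We call the number of partitions on a worker its *load*, and the worst-case fraction of missing gradients the *loss*. Write $p=w/n$. The following results all concern conflict-free decoding with $n$ partitions.

- **Bounded loads.** We propose *nested repetition* (NR), an explicit placement with loads at most $c$ and loss at most $c^{-\kappa p}$ for all $p$ simultaneously (Theorem 1). Thus any 1% of the workers can deliver the exact sum of 99% of the gradients, with a load independent of $n$. Conversely, for fixed $c$ and $p<1/2$, every placement has loss at least $(1-2p)c^{-p/(1-p)}-o(1)$ as $n\to\infty$ (Theorem 3).
- **Equal loads.** No placement with equal loads $c$ can guarantee a recovered fraction above $\ln(n/s)+c/n$. For large $n$, one placement with a large constant load comes arbitrarily close to $\min\{1,\ln(n/s)\}$ for every $s$ (Theorem 4). Nearly full recovery is thus possible up to $n/e$ stragglers, and no further.
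- **Loads within a factor $R$.** For large constant loads and $n\to\infty$, there is a threshold at $p=1/2$. Above it, a bounded $R$ allows arbitrarily small loss. Below it, the optimal loss is $R^{-p+o(1)}$ (Theorem 5).

These are asymptotic limits. The constant $\kappa$ is very small, and the placements in the last two results have loads at least exponential in the inverse of the accuracy. We make no claim about small clusters.

## II. Related Work

The closest work after [2] is by Sarmasarkar, Lalitha and Karamchandani [3], who also recover exact partial sums under worst-case stragglers. To recover $k$ of $n$ gradients, their one-message cyclic scheme uses load $s+1+k-n$, subject to a divisibility condition. This load is linear in $n$ whenever $k/n$ exceeds $w/n$ by a constant. Their minimum-load schemes send many messages per worker. NR has one message per worker and constant load, and does not depend on $s$.

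Approximate GC handles adversarial stragglers with small $\ell_2$ error [4], [5]. It weights the gradients by real coefficients, so its output need not be a partial sum. The batch raptor codes of Wang, Liu and Shroff [6] recover partial sums by peeling, under random stragglers. Our placement in Sec. V comes from their ensemble, with different degree distributions and a different decoder. Our lower bounds do not apply to decoders that scale or subtract messages.

A conflict-free set is a hypergraph matching. The link between fractional matchings and tails of independent sums is due to Alon *et al.* [7]. We round fractional matchings by Rödl's nibble, in the fractional form due to Kahn [8]. Theorem 4 is a sparse counterpart of the Erdős matching problem, whose random versions are studied in [9]. Its converse uses Erdős's cover construction, and its construction relies on the recent proof of Feige's conjecture [10], [11].

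NR uses Margulis's method of obtaining expanders from property (T) [12], and the hitting property of expander walks [13]. The new ingredient is a family of nested exact tilings that expands at every level. The distribution used for Theorem 3 appears in Letac's work on branching processes [14].

## III. Background: Conflict-Free Decoding

A placement assigns a nonempty set $P_i\subseteq\{1,\dots,n\}$ to each worker $i=1,\dots,n$. Its load is $c_i=|P_i|$, and its message is $\sum_{j\in P_i}g_j$. A set of workers is *conflict-free* if their sets $P_i$ are pairwise disjoint. With $w=n-s$ available workers, the loss is

$$\ell(w)=1-\frac1n\,\min_{|W'|=w}\ \max_{\substack{M\subseteq W'\\ \text{conflict-free}}}\ \sum_{i\in M}c_i .$$

The *load ratio* is $\max_i c_i/\min_i c_i$. For a random variable $Y\ge0$, we write $S_d$ for the sum of $d$ independent copies of $Y$. Means and $L^2$ norms on a finite group refer to the uniform distribution.

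We use four known results.

**Fact 1 (property (T)).** *Let $\Gamma=\mathbb F_2[X]^3\rtimes \mathrm{SL}_3(\mathbb F_2[X])$, with a finite generating set $\Sigma$. There is $\varepsilon_0\in(0,2]$ such that, for every finite quotient $G$ of $\Gamma$ and every $f:G\to\mathbb R$ of mean zero,*
$$\max_{\sigma\in\Sigma}\|f(\sigma\,\cdot)-f\|\ge\varepsilon_0\|f\|.$$

This holds because $\Gamma$ is a lattice in $K^3\rtimes\mathrm{SL}_3(K)$ for $K=\mathbb F_2((1/X))$. That group has property (T), and lattices inherit it [15, Secs. 1.4 and 1.7].

**Fact 2 (Sparre Andersen [16, Sec. XII.7]).** *Let $J=\min\{d\ge1:S_d<d\}$ and $u(z)=\mathbb E z^J$, where $z^\infty=0$. For $0<z<1$,*
$$-\ln(1-u(z))=\sum_{d\ge1}\frac{z^d}{d}\Pr(S_d<d).\tag{1}$$
*If $Y$ is integer-valued with generating function $f$, then also $u=zf(u)$.*

**Fact 3 (Feige's inequality [10], as stated in [17, Theorem 2]).** *If $X_1,\dots,X_m\ge0$ are independent with means at most $1$, and $a\ge1$, then*
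$$\Pr\Big(\sum_i X_i<m+a\Big)\ge\Big(1-\frac1{m+a}\Big)^m.$$

**Fact 4 (stable limits [16, Ch. XVII], [18, Ch. VIII]).** *Let $1<\alpha<2$. Let $U_t$ be a compound Poisson process with $\mathbb EU_t=t$, whose jumps exceed $y\ge1$ with probability $y^{-\alpha}$. As $t\to\infty$, the law of $(U_t-t)/t^{1/\alpha}$ converges to a continuous law that gives mass $1-1/\alpha$ to $(0,\infty)$.*

## IV. Nested Repetition

### A. Intuition

Suppose that we cut the dataset into blocks, cut each block into smaller blocks, and continue for $L$ levels, storing every block on some workers. A partition is recovered as soon as one of its $L$ ancestors is available. With a single hierarchy this does not help, since the stragglers can occupy entire trees.

NR superimposes many hierarchies that share their blocks. We arrange that moving from a block to a random child is a step in an expander. A random path then avoids all available blocks with probability $e^{-\Omega(pL)}$. The difficulty is to obtain expansion while keeping every hierarchy an exact tiling and the load only exponential in $L$.

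### B. Construction

Let $V=\mathbb F_2[X]^3$, on which $\Gamma$ acts by affine maps. Let $V_t$ consist of the vectors whose entries have degree less than $t$, so that $|V_t|=8^t$.

Let $\Sigma$ consist of the translation by $(1,0,0)$ and the twelve elementary matrices with off-diagonal entry $1$ or $X$. Products and commutators of these matrices give all elementary matrices, which generate $\mathrm{SL}_3(\mathbb F_2[X])$. Conjugates of the translation generate all translations. Hence $\Sigma$ generates $\Gamma$.

The group $V_3$ has $r=512$ elements and splits into 64 cosets of $V_1$. Assign the 13 elements of $\Sigma$ to 13 distinct nonzero cosets, and the identity to all other cosets. Let $\sigma_u$ be the map assigned to the coset of $u$. For $j\ge1$, define
$$T_j=\{\,v\mapsto\sigma_u(v)+X^{3(j-1)}u\ :\ u\in V_3\,\}\subset\Gamma .$$
Each $T_j$ contains the identity. For a function $f$ on a finite quotient of $\Gamma$, let $K_jf(a)=\frac1r\sum_{\gamma\in T_j}f(\gamma a)$.

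**Lemma 1.** *(a) The $r$ sets $\gamma(V_{3j-3})$, $\gamma\in T_j$, partition $V_{3j}$.*

*(b) There is an absolute constant $\delta\in(0,1)$ such that, for every $j$, every finite quotient and every $f$,*
$$\|K_jf\|^2\le(1-\delta)\|f\|^2+\delta(\mathbb Ef)^2.$$

*Proof.* Let $t=3(j-1)$.

(a) Each $\sigma\in\Sigma\cup\{\mathrm{id}\}$ maps $V_t$ into $V_{t+1}$ and is a bijection modulo $X^t$. The eight sets $\sigma(V_t)+X^tu'$, $u'\in V_1$, are therefore disjoint, and by counting they partition $V_{t+1}$. So the images of $V_t$ under the eight maps of a coset $u+V_1$ partition $V_{t+1}+X^tu$. These 64 sets partition $V_{t+3}$.

(b) Since $K_j$ preserves constants and means, it suffices to consider $\mathbb Ef=0$ and $\|f\|=1$. More than half of the vectors $u\in V_3$ have $\sigma_u=\mathrm{id}$, so every vector of $V_3$ is a sum of two of them. Thus each translation by $X^tu$ is a product of two elements of $T_j$, and each $\sigma\in\Sigma$ is a product of three.

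The quantity $\|f(\gamma\,\cdot)-f\|$ is subadditive in $\gamma$. By Fact 1, it is at least $\varepsilon_0/3$ for some $\gamma\in T_j$. As $T_j$ also contains the identity,
$$\|K_jf\|^2=1-\frac1{2r^2}\sum_{\gamma,\gamma'\in T_j}\|f(\gamma\,\cdot)-f(\gamma'\cdot)\|^2\le1-\frac{\varepsilon_0^2}{9r^2}.$$
We take $\delta=\varepsilon_0^2/(9r^2)$. □

Now fix $c\le n$. If $c<2^{37}$, NR is the uncoded placement $P_i=\{i\}$. Otherwise, let $L=\lfloor(\log_2c)/37\rfloor$.

Let $G_h$ be the reduction of $\Gamma$ modulo $X^h$. An affine map has twelve entries, so $8^h\le|G_h|\le2^{12h}$ and $|G_{h+1}|\le2^{12}|G_h|$. Choose the largest $h$ with $L|G_h|\le n$, and let $G=G_h$. Since $L2^{36L}\le c\le n$, we have
$$h\ge3L,\qquad L|G|\le n<2^{12}L|G|.$$

Divide the $n$ partitions as evenly as possible into *batches* indexed by $G$. For $a\in G$, define blocks of batches by
$$B(L,a)=\{a\},\qquad B(j-1,a)=\bigcup_{\gamma\in T_j}B(j,\gamma a).\tag{2}$$

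Distribute the workers as evenly as possible among the $L|G|$ *labels* $(j,a)$ with $1\le j\le L$. A worker with label $(j,a)$ stores the batches in $B(j,a)$. Level 0 has no workers. Every load is at most $r^{L-1}\cdot2^{12}L\le2^{13L}\le c$.

Let $H\le G$ be the stabilizer of $0$ in the action on $V/X^{3L}V$.

**Lemma 2.** *The unions in (2) are disjoint. For every coset $Ha_0$, the blocks $B(0,a)$ with $a\in Ha_0$ partition $G$.*

*Proof.* Consider the words $\omega=\gamma_L\cdots\gamma_1$ with $\gamma_j\in T_j$. By Lemma 1(a) and induction, $\omega(0)$ takes each value in $V_{3L}$ exactly once.

Hence, for each $a'\in G$, exactly one word satisfies $\omega(0)\equiv a'a_0^{-1}(0)\pmod{X^{3L}}$. Equivalently, $a'$ has exactly one expression $\omega a$ with $a\in Ha_0$. This proves the second claim.

In particular, distinct words are distinct elements of $G$. Taking $\gamma_1=\dots=\gamma_{j-1}=\mathrm{id}$ proves the first claim. □

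### C. Decoding Algorithm

Call a label *available* if some worker in $W'$ has it. Alg. 1 computes the fraction $\varphi_j(a)$ of the batches of $B(j,a)$ that are covered by no available label at or below $(j,a)$. It then decodes along the best hierarchy.

**Algorithm 1** The Decode() function for NR.

1. Set $\varphi_L(a)=0$ if $(L,a)$ is available, and $\varphi_L(a)=1$ otherwise.
2. For $j=L-1,\dots,0$, set $\varphi_j(a)=0$ if $(j,a)$ is available, and $\varphi_j(a)=K_{j+1}\varphi_{j+1}(a)$ otherwise.
3. Choose the coset $Ha_0$ on which $\varphi_0$ has the smallest mean.
4. Descend through (2) from all $(0,a)$ with $a\in Ha_0$. On reaching an available label, select one of its workers in $W'$ and end that branch.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for all $1\le c\le n$, NR has loads at most $c$ and*
$$\ell(w)\le c^{-\kappa w/n}\qquad\text{for every }0\le w\le n.$$
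*Given precomputed tables of children and cosets, the workers are selected in $O(n)$ arithmetic operations.*

*Proof.* Let $p=w/n$ and $\kappa=\delta/600$. If $c<2^{37}$, then $\kappa\ln c<1$, and $\ell(w)=1-p\le e^{-p}\le c^{-\kappa p}$.

Otherwise we run Alg. 1, which uses $O(rL|G|)=O(n)$ operations. Its output is conflict-free by Lemma 2.

Let $p_j$ be the fraction of available labels on level $j$. A label has at most $2n/(L|G|)$ workers, so $\sum_jp_j\ge pL/2$. Since $\varphi_j$ vanishes at available labels, the Cauchy–Schwarz inequality gives $(\mathbb E\varphi_j)^2\le(1-p_j)\|\varphi_j\|^2$. Also $0\le\varphi_{j-1}\le K_j\varphi_j$. By Lemma 1(b),
$$\|\varphi_{j-1}\|^2\le(1-\delta p_j)\|\varphi_j\|^2 .$$

The fraction $\xi$ of batches missed by the best coset therefore satisfies
$$\xi\le\mathbb E\varphi_0\le\|\varphi_0\|\le e^{-\delta pL/4}.$$
Batch sizes differ by a factor of at most 2, so the fraction of partitions missed is at most $2\xi/(1+\xi)\le\sqrt\xi\le e^{-\delta pL/8}$. The claim follows from $L\ge(\ln c)/74$. □

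## V. Random Repetition

The loads in NR vary widely. To find what restricted loads can achieve, we use a second placement, *random repetition* (RR), whose distribution of loads can be prescribed.

### A. Rounding

We first need a weighted version of the rounding theorem in [8]. We prove it in order to have explicit parameters. For $0<\eta\le1/2$ and an integer $m\ge1$, let
$$\theta=\eta/m,\qquad N=\lceil\theta^{-1}\ln(1/\eta)\rceil,\qquad\beta=\eta^2/(9m^3N^4).\tag{3}$$

**Lemma 3.** *Let $Q_1,Q_2,\dots$ be finitely many nonempty subsets of a $k$-element set, each of size at most $m$, with weights $z_i\ge0$. Suppose that the sets containing any one element have total weight at most $1$, and those containing any two distinct elements have total weight at most $\beta\eta^m$. Then some pairwise disjoint sets $Q_i$ cover at least $Z-3\eta k$ elements, where $Z=\sum_i|Q_i|z_i$.*

*Proof.* We run $N$ random rounds. Consider one round, assuming that all pair weights are at most $\beta$. Let $q=e^{-\theta}$.

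Add dummy singletons so that every element has weight exactly 1. Give each set an independent Poisson number of marks with mean $\theta z_i$. Keep a non-dummy set if it has exactly one mark and meets no other marked set. This has probability at least $\theta z_ie^{-\theta m}$, so the round covers at least $\theta e^{-\eta}Z$ elements in expectation. Then delete all elements of marked sets.

By the Bonferroni inequalities, the sets meeting a given set $A$ have total weight between $|A|-\beta\binom{|A|}2$ and $|A|$. For $|A|\le2m$, this gives
$$q^{|A|}\le\Pr(\text{all of }A\text{ survives})\le q^{|A|}e^{\beta m}.$$

Let $z_i'=z_iq^{1-|Q_i|}$ if all of $Q_i$ survives, and $z_i'=0$ otherwise. Let $\Lambda_v=\sum_{i:v\in Q_i}z_i'$, including dummies. Then $\mathbb E\Lambda_v\ge q$, and
$$\mathbb E\Lambda_v^2\le e^{\beta m}\sum_{i,j:\,v\in Q_i\cap Q_j}z_iz_jq^{2-|Q_i\cap Q_j|}\le e^{\beta m}(q+2\beta m)\le q+8\beta m .$$
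Here we used that the pairs $(i,j)$ with $|Q_i\cap Q_j|\ge2$ have total weight at most $\beta m\le1$, and that $q^{-m}\le2$.

Let $\mathbf 1_v$ indicate that $v$ survives. Since $\Lambda_v\mathbf 1_v=\Lambda_v$ and $\mathbb E\mathbf 1_v=q$, we obtain $\mathbb E(\Lambda_v-\mathbf 1_v)^2\le8\beta m$. Hence $\mathbb E(\Lambda_v-1)^+\le3\sqrt{\beta m}$.

For the next round, discard the dummies and divide each $z_i'$ by $\max\{1,\max_{v\in Q_i}\Lambda_v\}$. Element weights are again at most 1. The division reduces $\sum_i|Q_i|z_i'$ by at most $m\sum_v(\Lambda_v-1)^+$. The new value of $Z$ therefore has expectation at least
$$qZ-3m\sqrt{\beta m}\,k=qZ-\eta k/N^2.$$

Pair weights grow by a factor of at most $e^\eta$ per round. Since $e^{\eta(N-1)}\le\eta^{-m}$, our assumption holds in all $N$ rounds. After $t<N$ rounds, the expected value is at least $q^tZ-\eta k/N$. Using $\theta\ge1-q$ and $Z\le k$, the expected total coverage is at least
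$$\theta e^{-\eta}\sum_{t=0}^{N-1}q^tZ-\eta k\ \ge\ (1-\eta)^2Z-\eta k\ \ge\ Z-3\eta k.\qquad\square$$

### B. Construction and Decoding

Let $\pi$ be a distribution on $\{1,\dots,m\}$. Form $k=\lfloor n/b\rfloor$ disjoint batches of $b$ partitions. In RR, each worker independently draws $d$ from $\pi$ and stores a uniformly random set $Q_i$ of $d$ batches. The master solves a linear program and rounds its solution by Lemma 3.

The performance of RR is governed by the nondecreasing function
$$F_\pi(x)=\sup\Big\{\sum_d\pi_d\Pr(S_d\ge d)\ :\ Y\ge0,\ \mathbb EY\le x\Big\}.$$

**Theorem 2.** *For every $\pi$ and $0<\varepsilon\le1$, there is $b\le(2/\varepsilon)^{O(m)}$ such that RR has the following property with probability tending to 1 as $n\to\infty$. For all $x\in[0,1]$ and all $w\ge(F_\pi(x)+\varepsilon)n$, we have $\ell(w)\le1-x+\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/6$ and take $\beta$ from (3). Set $b=\lceil2/(\beta\eta^{m+2})\rceil$ and $\mu=1/(\eta^2b)$. For a vector $y$ indexed by batches, let $\bar y$ be its mean and $y(Q)=\sum_{v\in Q}y_v$. We claim that two properties hold with probability tending to 1.

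(i) No two batches are stored together by three workers. The failure probability is at most $k^2n^3(m^2/k^2)^3\to0$.

(ii) For every $y$ whose entries are multiples of $\eta$ in $[0,m+1]$, at most $(F_\pi(\bar y)+2\eta)n$ workers satisfy $y(Q_i)\ge|Q_i|$.

To prove (ii), fix $y$. By comparison with sampling with replacement, each worker satisfies the inequality with probability at most $F_\pi(\bar y)+m^2/k$. For large $n$, Hoeffding's inequality bounds the failure probability by $e^{-2\eta^2n}$. There are at most $(3m/\eta)^k\le e^{\eta^2n}$ vectors $y$, so a union bound applies.

Now take any $W'$ with $|W'|=w\ge(F_\pi(x)+\varepsilon)n$. Maximize $Z=\sum_{i\in W'}|Q_i|z_i$ subject to $0\le z_i\le\mu$ and to every batch having total weight at most 1. By duality, some $y\ge0$ satisfies
$$Z=\sum_vy_v+\mu\sum_{i\in W'}\big(|Q_i|-y(Q_i)\big)^+ .$$
We may assume that $y_v\le m$ for all $v$. Since $Z\le k$, at most $k/(\mu\eta)\le\eta n$ workers in $W'$ have $y(Q_i)<(1-\eta)|Q_i|$.

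Put $y_v'=\eta(\lceil y_v/\eta\rceil+1)$. The mean of $y'$ is at most $Z/k+2\eta$, and all remaining workers in $W'$ have $y'(Q_i)\ge|Q_i|$. By (ii),
$$w\le\big(F_\pi(Z/k+2\eta)+3\eta\big)n .$$
As $F_\pi$ is nondecreasing, this forces $Z>(x-2\eta)k$.

By (i), pair weights are at most $2\mu\le\beta\eta^m$. Lemma 3 gives conflict-free workers covering at least $(x-5\eta)k$ batches. For large $n$, these contain at least $(x-\varepsilon)n$ partitions. □

## VI. Theoretical Analysis

We now prove lower bounds on the loss of all placements and compare them with NR and RR.

### A. Choosing the Stragglers

The idea is to give random weights to the partitions, and to leave available only workers whose partitions have average weight at least 1.

**Lemma 4.** *Consider a placement with loads at most $c$. Let $Y\ge0$ have $\mathbb EY\le1$, and let $\theta>0$. If $\Pr(S_{c_i}\ge c_i)\ge w/n+\theta$ for every worker $i$, then*
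$$\ell(w)\ge1-\mathbb E\min(Y,c)-\sqrt{c/(\theta n)} .$$

*Proof.* Give the partitions independent weights distributed as $\min(Y,c)$. Call worker $i$ *heavy* if $P_i$ has weight at least $c_i$. Truncation at $c$ does not affect this event. The expected fraction of heavy workers is at least $w/n+\theta$, so with probability at least $\theta$ there are $w$ or more of them.

Each weight has variance at most $c$. By Chebyshev's inequality, the total weight exceeds $n\,\mathbb E\min(Y,c)+\sqrt{cn/\theta}$ with probability less than $\theta$. Hence some outcome has $w$ heavy workers and a total weight within this bound. The loads of any conflict-free set of heavy workers sum to at most the total weight. □

### B. Bounded Loads

**Theorem 3.** *Fix $c\ge1$ and $0<p<1/2$. As $n\to\infty$, uniformly over placements with loads at most $c$,*
$$\ell(\lceil pn\rceil)\ge(1-2p)\,c^{-p/(1-p)}-o(1).$$

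*Proof.* Take $p'\in(p,1/2)$ and $\alpha=1/(1-p')\in(1,2)$. As in [14], consider
$$f(u)=\frac{u}{1-(1-u)^\alpha}.$$
By the binomial series, $1/f(u)=\alpha-A(u)$, where $A$ has nonnegative coefficients, $A(0)=0$ and $A(1)=\alpha-1$. So $f$ is the generating function of a nonnegative integer variable $Y$, with $\mathbb EY=f'(1)=1$.

The equation $u=zf(u)$ gives $1-u=(1-z)^{1/\alpha}$. Comparing coefficients in (1), we find
$$\Pr(S_d\ge d)=1-1/\alpha=p'\qquad\text{for every }d\ge1.$$

Lemma 4 thus applies for large $n$, with $\theta=(p'-p)/2$. It remains to bound $1-\mathbb E\min(Y,c)=\mathbb E(Y-c)^+$. Let $\nu=\alpha-1=p'/(1-p')$. Since $\mathbb EY=1$,
$$\sum_{j\ge1}u^{j-1}\,\mathbb E(Y-j)^+=\frac{f(u)-u}{(1-u)^2}=f(u)(1-u)^{\nu-1}.$$
Both factors on the right have nonnegative coefficients, and $f(0)=1/\alpha$. Using $1-\nu/i\ge(1-1/i)^\nu$ for $i\ge2$, we get
$$\mathbb E(Y-c)^+\ge\frac1\alpha\prod_{i=1}^{c-1}\Big(1-\frac\nu i\Big)\ge\frac{1-\nu}{\alpha}\,c^{-\nu}=(1-2p')\,c^{-p'/(1-p')}.$$
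Let $n\to\infty$, and then $p'\downarrow p$. □

Let $c^*(p,\varepsilon)$ be the least maximum load for which $\ell(\lceil pn\rceil)\le\varepsilon$ is achievable for all large $n$. For $0<p,\varepsilon\le1/4$, Theorems 1 and 3 give
$$(1/\varepsilon)^{3/(8p)}\ \le\ c^*(p,\varepsilon)\ \le\ \big\lceil(1/\varepsilon)^{1/(\kappa p)}\big\rceil .$$
So NR attains the optimal order of the exponent without knowing $p$.

### C. Equal Loads

In FR, CR and HR, all workers have the same load. For this class we obtain the exact limit, with the convention $\ln(n/0)=\infty$.

**Theorem 4.** *(a) If all loads equal $c$, then $1-\ell(n-s)\le\ln(n/s)+c/n$.*

*(b) For every $0<\varepsilon\le1$, there is $c\le(2/\varepsilon)^{O(1/\varepsilon)}$ such that, for all large $n$, one placement with all loads equal to $c$ satisfies*
$$1-\ell(n-s)\ge\min\{1,\ln(n/s)\}-\varepsilon\qquad\text{for every }s.$$

*Proof.* (a) Assume $s\ge1$. Sample $t=\lceil(n/c)\ln(n/s)\rceil$ partitions independently and uniformly. A worker holds none of them with probability $(1-c/n)^t\le s/n$. So for some sample, at least $n-s$ workers hold a sampled partition. A conflict-free set contains at most $t$ of these workers, and recovers at most $tc\le n\ln(n/s)+c$ gradients.

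(b) Apply Theorem 2 with accuracy $\varepsilon/12$ and with $\pi$ concentrated on $m=\lceil8/\varepsilon\rceil$. Given $s$, let $\rho=\min\{1,\ln(n/s)\}$. We may assume $\rho>\varepsilon$, and we put $x=\rho-\varepsilon/2$.

If $\mathbb EY\le x$, we apply Fact 3 to copies of $Y/x$, with $a=m(1-x)/x\ge1$. This gives
$$\Pr(S_m<m)\ge(1-x/m)^m\ge e^{-x-2/m}\ge e^{-\rho+\varepsilon/4}\ge\frac sn+\frac\varepsilon{12}.$$
The last step uses $e^{-\rho}\ge\max\{s/n,1/e\}$. Hence $n-s\ge(F_\pi(x)+\varepsilon/12)n$, and the recovered fraction is at least $x-\varepsilon/12\ge\rho-\varepsilon$. □

For example, when half of the workers straggle and $c=o(n)$, FR, CR and HR asymptotically guarantee 50% of the gradients. The best equal-load placements approach $\ln2\approx69.3\%$, while NR approaches 100% as $c$ grows.

### D. Tradeoff between Equal and Unequal Loads

We finally ask how unequal the loads must be. For an integer $R\ge1$ and $0<p<1$, define
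$$\ell_R(p)=\inf_c\ \limsup_{n\to\infty}\ \min\ \ell(\lceil pn\rceil),$$
where the minimum is over placements with loads at most $c$ and load ratio at most $R$. Theorem 4 gives $\ell_1(p)=\max\{0,1+\ln(1-p)\}$.

**Theorem 5.** *(a) For all $R$ and $p$, we have $\ell_R(p)\le R^{-p}$.*

*(b) If $p<1/2$, then $\ell_R(p)>0$ for every $R$, and $\ell_R(p)=R^{-p+o(1)}$ as $R\to\infty$.*

*(c) If $p>1/2$, then $\ell_R(p)=0$ for all sufficiently large $R$.*

*Proof.* (a) Suppose $\mathbb EY\le x<1$. The walk $d-S_d$ is nonpositive before time $J$ and rises by at most 1 per step. Wald's identity gives $(1-x)\,\mathbb E\min(J,t)\le1$ for every integer $t$, so $\mathbb EJ\le1/(1-x)$.

Adding $\ln(1-z)$ to both sides of (1) and letting $z\uparrow1$, we obtain the classical bound
$$\sum_{d\ge1}\frac{\Pr(S_d\ge d)}d=\ln\mathbb EJ\le\ln\frac1{1-x}.$$

Take $\pi_d=1/(dH_R)$ for $d\le R$, where $H_R=\sum_{d\le R}1/d$. Then $F_\pi(x)\le-\ln(1-x)/H_R$. For $0<\varepsilon<p$, Theorem 2 with $x=1-e^{-(p-\varepsilon)H_R}$ yields $\ell_R(p)\le e^{-(p-\varepsilon)H_R}+\varepsilon$. Let $\varepsilon\to0$ and use $H_R\ge\ln R$.

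(b) Take $p'\in(p,1/2)$ and $\alpha=1/(1-p')$. By Fact 4, there are $\theta\in(0,1)$ and $t_0\ge1$ such that
$$\Pr(U_t\ge t+\theta t^{1-p'})\ge p+2\theta\qquad\text{for all }t\ge t_0 .$$
Let $\zeta=\theta(t_0R)^{-p'}$. Then $\Pr(U_t\ge(1+\zeta)t)\ge p+2\theta$ for all $t\in[t_0,t_0R]$.

Given a placement with smallest load $c_0$ and load ratio at most $R$, let
$$Y=\frac{c_0\,U_{t_0/c_0}}{(1+\zeta)\,t_0}.$$
Its mean is $1/(1+\zeta)$. With $t=c_it_0/c_0\in[t_0,t_0R]$, we have $\Pr(S_{c_i}\ge c_i)=\Pr(U_t\ge(1+\zeta)t)$. Lemma 4 now gives
$$\ell_R(p)\ge\frac{\zeta}{1+\zeta}\ge\frac\theta2\,(t_0R)^{-p'}.$$
The constants $\theta$ and $t_0$ do not depend on $R$, and $p'$ can be arbitrarily close to $p$. Together with (a), this proves (b).

(c) Let $\lambda=(p-1/2)/4$ and $0<\varepsilon<\lambda$. Let $\tau$ be an independent variable with $\Pr(\tau=d)=(1-z)z^{d-1}$ for $d\ge1$. We claim that, uniformly over $Y$ with $\mathbb EY\le1-2\varepsilon$,
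$$\Pr(S_\tau\ge\tau)\le\tfrac12+o(1)\qquad\text{as }z\uparrow1.\tag{4}$$

Given $Y$, let $Y'$ be Poisson with mean $(1+\varepsilon)Y$, so that $\mathbb EY'\le1-\varepsilon$. Let $f$ be the generating function of $Y'$, and $S_d'$ the corresponding sums. Apply Fact 2 to $Y'$. Differentiating (1) and using $z=u/f(u)$ gives
$$\Pr(S_\tau'<\tau)=\frac{(1-z)u'(z)}{1-u}=\frac{f(u)\,\psi}{(1-u)\big(f(u)-uf'(u)\big)},$$
where $\psi=f(u)-u=\int_u^1(1-f'(t))\,dt$.

The integrand is concave and at least $\varepsilon$. Therefore
$$\psi\ge\tfrac12(1-u)(1-f'(u)),\qquad\psi\ge\varepsilon(1-u).$$
The denominator above equals $(1-u)\psi+u(1-u)(1-f'(u))$, which is at most $2\psi$ by the first bound. Since $\psi=(1-z)f(u)\le1-z$, the second bound gives $1-u\le(1-z)/\varepsilon$. Thus
$$\Pr(S_\tau'<\tau)\ge\frac{f(u)}2\ge\frac u2\ge\frac12-\frac{1-z}{2\varepsilon}.$$
By Chebyshev's inequality, $\Pr(S_d\ge d,\ S_d'<d)\le2/(\varepsilon^2d)$. As $\tau\to\infty$ in probability when $z\uparrow1$, (4) follows.

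Now let $\pi$ be the law of $\tau$ conditioned on $\lambda\le(1-z)\tau\le\ln(1/\lambda)$. The probability of this event tends to $e^{-\lambda}-\lambda>1-2\lambda$. For $z$ close to 1, (4) gives
$$F_\pi(1-2\varepsilon)\le\tfrac12+2\lambda<p-\varepsilon.$$
By Theorem 2, RR has loss at most $3\varepsilon$ for large $n$. Its load ratio is at most $\lambda^{-1}\ln(1/\lambda)$, which does not depend on $\varepsilon$. Letting $\varepsilon\to0$ proves (c). □

## VII. Conclusion

The worst-case behavior shared by FR, CR and HR is not inherent in conflict-free decoding. With one placement of sufficiently large constant load, the master can recover almost all gradients from any fixed fraction of the workers by addition alone. When that fraction is $p\le1/4$ and the loss is $\varepsilon\le1/4$, the necessary and sufficient load for large $n$ is $(1/\varepsilon)^{\Theta(1/p)}$.

The spread of the loads determines how many stragglers can be ignored with arbitrarily small loss. For constant loads and large $n$, the limiting fraction is $1/e$ with equal loads, $1/2$ with a bounded load ratio, and $1$ without restriction.

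Two questions remain open. For $p<1/2$, the optimal exponent of $c$ in the loss lies between $\kappa p$ and $p$, and we have not determined its value. We also do not know whether Theorem 4(b) holds with a load polynomial in $1/\varepsilon$.
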